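# Reconstructing Unknown Hamiltonian Systems from One Noisy Hyperbolic Trajectory Faster Than the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a Hamiltonian from $K$ noisy samples of one trajectory, taken at a fixed time step. The trajectory is assumed typical for a Gibbs measure on a uniformly hyperbolic set. The noise is independent, centered, and bounded by a small constant. For an identifiable finite-dimensional model and a small enough step, a structure-preserving least squares method has error $K^{-1}$, up to logarithms. The only exceptions are the directions that leave all periods of closed orbits unchanged to first order, where the error is $K^{-1/2}$. We then consider an unknown function $w$ in $\frac12w(q)|p|^2$ on a closed negatively curved $d$-manifold. Over a small Sobolev ball of sufficiently high order $s$, and for noise of finite Fisher information, the minimax $L^2$ rate is $K^{-s/(s+d+1/2)}$, up to a logarithm.

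**Key words.** data-driven discovery, Hamiltonian systems, noisy trajectory data, hyperbolic flows, minimax rates

## 1. Introduction

Governing equations are often recovered from data by regressing time derivatives on states; see, for example, [4]. For Hamiltonian systems, Wu, Qin and Xiu [24] carried out the regression in a space of gradients, so that the recovered system is again Hamiltonian. Their error estimate assumes independent, noiseless states and contains a differentiation error that does not decrease with the sample size. They left the analysis of noisy trajectories open. Hu, Ortega and Yin [14] obtained rates for a kernel method with exact states and noisy derivatives. Hu, Martín de Diego, Ortega and Vaquero [13] treat many independent trajectories, with a time step tending to zero and with state noise as a perturbation.

For a single trajectory of a hyperbolic system, Lalley [17] and Lalley and Nobel [18] showed that small bounded noise can be removed consistently, whereas Gaussian noise in general cannot. Consistency of maximum likelihood was proved in [19]. Parameter estimation was related to shadowing in [15], and errors decaying faster than $K^{-1/2}$ were observed numerically in [12]. We know of no proof of such a rate for hyperbolic flows, and of no nonparametric counterpart.

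In this paper, we determine the rates for one trajectory on a uniformly hyperbolic set, with a fixed step and small, bounded, centered noise. Logarithms are omitted in this summary.

- In an identifiable finite-dimensional model with a small step, the error is $K^{-1}$ modulo perturbations that preserve all periods to first order, and $K^{-1/2}$ along those (Theorem 3.4). On Anosov energy levels both exponents are optimal, apart from trivial cases (Theorem 3.5).
- For an unknown wave speed on a closed negatively curved $d$-manifold, in a small Sobolev ball of high order $s$, the minimax rate is $K^{-s/(s+d+1/2)}$ (Theorem 3.6).

The lower bounds assume noise of finite Fisher information. The last exponent tends to $1$ as $s\to\infty$. Thus an entire function is recovered faster than one parameter can be in regular regression.

The gain comes from the time stamps, which regression on state–derivative pairs discards. A Hamiltonian that is wrong by $\varepsilon$ still has an orbit tracing the observed path, but it runs along that path at a slightly wrong speed. Its timing error behaves like a random walk, of size $\varepsilon\sqrt k$ at the $k$-th sample. The total squared misfit is therefore of order $\varepsilon^2K^2$.

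Several ingredients have earlier sources. The algorithm is a form of multiple shooting [1]. Fast rates from random-walk regressors are classical in econometrics [22], and our stability lemma adapts the block small-ball method of [23]. Measuring a perturbation by the variance of its time change, and absorbing the quadratic remainder by interpolation, are ideas from marked length spectrum rigidity [9, 10].

## 2. Preliminaries

### 2.1. Hamiltonian Systems

Let $\mathcal M$ be a symplectic manifold of dimension $2d$, properly embedded in $\mathbb R^D$. Examples are $\mathbb R^{2d}$ and cotangent bundles. A smooth Hamiltonian $G$ has vector field $X_G$ and flow $\Phi^G_t$. The true Hamiltonian is $H$, and $\Phi_t=\Phi_t^H$. We fix the additive constant so that the observed trajectory has energy zero.

Let $\Lambda\subset\{H=0\}$ be a *basic set* of the flow within this level. That is, $\Lambda$ is compact, invariant, transitive, locally maximal and uniformly hyperbolic, contains no equilibrium, and is not a single closed orbit. Let $\mu$ be the Gibbs measure of a Hölder potential on $\Lambda$. In the *Anosov case*, $\Lambda$ is the whole level and $\mu$ is the normalized Liouville measure.

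Fix a compact neighborhood $U$ of $\Lambda$ and write $\|g\|=\|g\|_{C^r(U)}$. For $f\in C^\alpha(\Lambda)$, with Hölder norm $\|f\|_\alpha$, define

$$
S_tf(x)=\int_0^tf(\Phi_ux)\,du,\qquad \sigma(f)^2=\lim_{t\to\infty}\frac{\operatorname{Var}_\mu S_tf}{t},\qquad \|f\|_*=\sigma(f)+|\mu(f)|.
$$

Let $d_t(x,x')=\max_{0\le u\le t}|\Phi_ux-\Phi_ux'|$.

We use the following standard facts. They hold for a sufficiently large integer $r$, some $\alpha,\lambda,\epsilon_0>0$, and all smooth $G=H+g$ with $\|g\|\le\epsilon_0$.

**(F1) Structural stability** [5, 16]. There are a homeomorphism $h_g$ from $\Lambda$ onto a basic set $\Lambda_G\subset\{G=0\}$ and a function $a_g\in C^\alpha(\Lambda)$ such that

$$
h_g(\Phi_tx)=\Phi^G_{t+S_ta_g(x)}(h_gx).
$$

The map $g\mapsto(h_g,a_g)$ is $C^2$ into $C^\alpha$, with bounded derivatives, and $h_0=\mathrm{id}$, $a_0=0$. Writing $\dot a_g$ for the linear part of $a_g$, we have

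$$
\|a_g-\dot a_g\|_\alpha\le C\|g\|^2,\qquad |\Phi^G_t(h_gx)-\Phi_tx|\le C\big(\|g\|+|S_ta_g(x)|\big). \tag{2.1}
$$

A closed orbit $\gamma$ of period $\ell_H(\gamma)$ continues to one of period $\ell_G(\gamma)=\ell_H(\gamma)+\int_\gamma a_g\,dt$.

**(F2) Exponential closeness** [7]. Let $x\in\Lambda_G$ and $G(x')=0$. Let $\beta(0)=0$ and $\frac12\le\beta'\le2$. Suppose that $|\Phi^G_tx'-\Phi^G_{\beta(t)}x|\le\epsilon\le\epsilon_0$ on $[0,T]$. Then, for some $|c|\le C\epsilon$ and all $t\in[0,T]$,

$$
|\beta(t)-t|\le C\epsilon,\qquad |\Phi^G_tx'-\Phi^G_{t+c}x|\le C\epsilon\, e^{-\lambda\min(t,T-t)}.
$$

In particular, for $x,x'\in\Lambda$ with $d_t(x,x')\le\epsilon_0$,

$$
|S_uf(x)-S_uf(x')|\le C\|f\|_\alpha,\qquad 0\le u\le t. \tag{2.2}
$$

**(F3) Gibbs property** [3, 7]. There is $\psi\in C^\alpha(\Lambda)$ such that, for $\epsilon\le\epsilon_0$, the $d_t$-ball of radius $\epsilon$ about $x\in\Lambda$ has measure between $C_\epsilon^{-1}e^{-S_t\psi(x)}$ and $C_\epsilon e^{-S_t\psi(x)}$.

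**(F4) Martingale decomposition** [2, 3, 20, 21]. The flow is coded as a suspension over a mixing shift $\mathsf T$ of finite type. The shift carries a Gibbs measure $\bar\mu$ with exponential decay of Hölder correlations, and the roof is Hölder with mean $\bar\tau$. For $f\in C^\alpha$ there is a function $\zeta$ on the shift, of Hölder norm at most $C\|f\|_\alpha$, such that

$$
S_tf-t\mu(f)=\sum_{i<n(t)}\zeta\circ\mathsf T^i+O(\|f\|_\alpha),\qquad \bar\mu(\zeta^2)=\bar\tau\sigma(f)^2 .
$$

Here $n(t)$ counts returns to the base, and the summands are reversed martingale differences. Doob's inequality gives

$$
\mu\Big(\max_{u\le t}|S_uf-u\mu(f)|^2\Big)\le C\big(t\sigma(f)^2+\|f\|_\alpha^2\big). \tag{2.3}
$$

By Livšic's theorem, $\|f\|_*=0$ if and only if $f$ has integral zero on every closed orbit. In that case $|S_tf|\le C\|f\|_\alpha$ for all $t$.

**(F5) The Anosov case** [3, 5, 21]. For the Liouville measure $\mu_G$, (F3) holds with the unstable expansion rate $\psi_G$. The function $b_g=(1+a_g)\,\psi_G\circ h_g-\psi_H$ satisfies

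$$
\|b_g\|_\alpha\le C\|g\|,\qquad |\mu(b_g)|\le C\|g\|^2 .
$$

The second bound follows from the first. Both $-\psi_H$ and $-\psi_H-b_g$ have pressure zero, the latter by Abramov's formula, and pressure is analytic with derivative $\mu$ at $-\psi_H$.

In the Anosov case, the constants in (F1)–(F4) are uniform over smooth $H$ in a small $C^r$ neighborhood of a given one. They depend on hyperbolicity constants, $C^r$ bounds and one coding, which (F1) transports to all nearby systems.

### 2.2. Data and Problem Setup

Fix $\Delta t>0$ and set $t_k=k\Delta t$. The initial state $x_0$ has law $\mu$ and is unknown. The data are

$$
y_k=x_k+\xi_k,\qquad x_k=\Phi_{t_k}(x_0),\qquad 0\le k<K .
$$

Given $x_0$, the errors $\xi_k\in\mathbb R^D$ are independent and centered, with $|\xi_k|\le\delta$. Their laws are unknown and may depend on the state, as with the multiplicative noise in [24]. Neither $\delta$ nor $\Delta t$ depends on $K$. Bold letters denote sequences, and $\|\mathbf x\|_2^2=\sum_k|x_k|^2$.

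For lower bounds we use *regular* noise. This means that the $\xi_k$ are also i.i.d. and independent of $x_0$, with a density whose square root lies in $\mathbb H^1(\mathbb R^D)$. Subadditivity of the squared Hellinger distance then gives

$$
\mathrm{TV}\big(\mathbf x+\boldsymbol\xi,\ \mathbf x'+\boldsymbol\xi\big)\le C\|\mathbf x-\mathbf x'\|_2. \tag{2.4}
$$

**Remark 2.1.** Suppose instead that the $K$ samples came from independent trajectories of bounded length, with a fixed compactly supported initial law. A perturbation of size $\varepsilon$ would move $\mathbf x$ by $O(\varepsilon\sqrt K)$. By (2.4), no method could then beat $K^{-1/2}$.

## 3. The Main Method

### 3.1. Algorithm

Let the model $\mathcal H$ be a compact subset of an $N$-dimensional affine space of smooth functions. Set

$$
B=\lceil 8N\log K\rceil,\qquad L=\lfloor K/B\rfloor .
$$

After discarding fewer than $B$ samples, we assume $K=BL$. We write $k=bL+j$, with $0\le b<B$ and $0\le j<L$.

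A *candidate* consists of $G\in\mathcal H$ and points $z_0,\dots,z_{B-1}\in\{G=0\}$. It generates the sequence $\hat x_{bL+j}=\Phi^G_{t_j}(z_b)$. We solve

$$
\min\ \|\mathbf y-\hat{\mathbf x}\|_2^2\qquad\text{subject to}\qquad \max_k|y_k-\hat x_k|\le2\delta . \tag{3.1}
$$

The reconstruction $\widetilde H$ is the Hamiltonian of any minimizer. If no candidate is feasible, we choose $\widetilde H\in\mathcal H$ arbitrarily. No time derivatives are estimated.

### 3.2. Analysis

#### 3.2.1. Assumptions

Fix a sufficiently small $\epsilon_1>0$, depending on the constants of Section 2.1 and on $\Delta t$. We assume that $\delta\le\epsilon_1$ and that $L$ is sufficiently large. A candidate $G=H+g$ is *local* if $\|g\|\le\epsilon_1$ and $\max_k|\hat x_k-x_k|\le3\delta$. Every feasible candidate satisfies the second condition.

The constants in Lemmas 3.1–3.3 do not depend on $K$, $N$ or $\mathcal H$. We measure timing errors by the random seminorm

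$$
\mathcal D(f)^2=\sum_{b<B}\ \min_{c\in\mathbb R}\ \sum_{j<L}|S_{t_j}f(x_{bL})-c|^2 .
$$

#### 3.2.2. Stability

Away from the ends of the blocks, a local candidate is determined by $g$ and one phase per block.

**Lemma 3.1.** *For every local candidate there are numbers $c_0,\dots,c_{B-1}$ such that*

$$
\vartheta_k=c_b-S_{t_j}a_g(x_{bL}),\qquad m_k=\Phi^G_{\vartheta_k}(h_gx_k)
$$

*satisfy $|\vartheta_k|\le C\epsilon_1$, $\ \sum_k|\hat x_k-m_k|\le CB$ and $\|\hat{\mathbf x}-\mathbf m\|_2\le C\sqrt B$. Moreover,*

$$
\mathcal D(a_g)\le C\big(\|\hat{\mathbf x}-\mathbf x\|_2+\sqrt B+\sqrt K\,\|g\|\big). \tag{3.2}
$$

*Proof.* By Gronwall's inequality between consecutive samples, $|\Phi^G_tz_b-\Phi_tx_{bL}|\le C\epsilon_1$ for $0\le t\le t_{L-1}$. By (F1), we may apply (F2) with $x'=z_b$, $x=h_gx_{bL}$ and $\beta(t)=t+S_ta_g(x_{bL})$. This gives $c_b$ and the bound on $\vartheta_k$. Since $m_k=\Phi^G_{t_j+c_b}(h_gx_{bL})$, it also gives

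$$
|\hat x_k-m_k|\le Ce^{-\lambda\min(t_j,\,t_{L-1}-t_j)} .
$$

Summing yields the bounds on $\hat{\mathbf x}-\mathbf m$. Finally, $|X_G|$ is bounded below near $\Lambda$ and $\vartheta_k$ is small. Hence $|\vartheta_k|\le C|m_k-h_gx_k|\le C(|m_k-x_k|+\|g\|)$, which implies (3.2). ∎

Consequently, (3.1) de-noises the trajectory, even though orbits depend exponentially on their initial states.

**Lemma 3.2.** *Fix $x_0$, and let $\mathbf x^*$ be generated by a fixed candidate with $\max_k|x_k^*-x_k|\le\delta$. With probability at least $1-1/K$ over the noise, every minimizer of (3.1) that is a local candidate satisfies*

$$
\|\hat{\mathbf x}-\mathbf x\|_2^2\le C\big(\|\mathbf x^*-\mathbf x\|_2^2+B\log K\big).
$$

*Proof.* Consider the parameters $(g,c_0,\dots,c_{B-1})$ that arise from local candidates in Lemma 3.1. They form a bounded set that does not depend on the noise. On this set each $m_k$ is $CL$-Lipschitz. Choose a $K^{-3}$-net in it. The logarithm of its cardinality is at most $CB\log K$, since $N\le B$. Replacing $\mathbf m$ by the sequence $\mathbf m'$ of a nearest net point preserves both bounds on $\hat{\mathbf x}-\mathbf m$.

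By Hoeffding's inequality and a union bound, with probability at least $1-1/K$,

$$
|\langle\boldsymbol\xi,\mathbf v-\mathbf x\rangle|\le C\sqrt{B\log K}\,\|\mathbf v-\mathbf x\|_2
$$

for $\mathbf v=\mathbf x^*$ and for every $\mathbf v=\mathbf m'$. Also $|\langle\boldsymbol\xi,\hat{\mathbf x}-\mathbf m'\rangle|\le CB$, because the noise is bounded.

Let $e=\|\hat{\mathbf x}-\mathbf x\|_2$ and $e_*=\|\mathbf x^*-\mathbf x\|_2$. Since $\mathbf x^*$ is feasible,

$$
e^2\le e_*^2+2\langle\boldsymbol\xi,\hat{\mathbf x}-\mathbf x^*\rangle\le e_*^2+C\sqrt{B\log K}\,(e+e_*+\sqrt B)+CB .
$$

Young's inequality completes the proof. ∎

The next lemma is the source of the fast rate. Ordinary regression would have $\sqrt K$ where it has $\sqrt{KL}$.

**Lemma 3.3.** *Let $g\mapsto f_g\in C^\alpha(\Lambda)$ be a Lipschitz map on $\{g: H+g\in\mathcal H,\ \|g\|\le\epsilon_1\}$. With probability at least $1-K^{-4}$ over $x_0$, all such $g$ satisfy*

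$$
\|f_g\|_*\le C\Big(\frac{\mathcal D(f_g)}{\sqrt{KL}}+L^{-1/4}\|f_g\|_\alpha+K^{-2}\Big), \tag{3.3}
$$

*where $C$ also depends on the Lipschitz constant.*

*Proof.* See Appendix A. ∎

#### 3.2.3. Error bound

Let $\mathbb W$ be a fixed finite-dimensional space of smooth functions. We assume identifiability:

$$
g\in\mathbb W,\quad g=0\ \text{ and }\ dg=0\ \text{ on }\Lambda\quad\Longrightarrow\quad g=0. \tag{3.4}
$$

This is necessary, since otherwise $H$ and $H+g$ have the same trajectories on $\Lambda$. The perturbations that preserve all periods to first order form the subspace

$$
\mathbb W_0=\Big\{g\in\mathbb W:\ \int_\gamma\dot a_g\,dt=0\ \text{ for every closed orbit }\gamma\subset\Lambda\Big\}.
$$

**Theorem 3.4.** *Assume (3.4), and let $\mathcal H\subset H+\mathbb W$ be compact with $H\in\mathcal H$. For every sufficiently small $\Delta t$ there are $\delta_0,C>0$ with the following property. If $\delta\le\delta_0$, then with probability tending to one as $K\to\infty$,*

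$$
\|\widetilde H-H\|\le C\,\frac{\log K}{\sqrt K},
$$

$$
\operatorname{dist}(\widetilde H-H,\mathbb W_0)+\sup_{\gamma\subset\Lambda}\Big|\frac{\ell_{\widetilde H}(\gamma)}{\ell_H(\gamma)}-1\Big|\le C\,\frac{\log^2K}{K}.
$$

*If $\mathbb W_0=\{0\}$, then $\|\widetilde H-H\|\le C\sqrt{(\log K)/K}$ holds with probability tending to one even for arbitrary errors $|\xi_k|\le\delta$, which may be biased and dependent.*

*Proof.* *Step 1: localization.* Take any feasible candidate and let $e_k=|\hat x_k-x_k|\le3\delta$. For small $\Delta t$ and $\delta$, its arcs stay in $U$. Since $G(\hat x_k)=H(x_k)=0$, we have $|g(x_k)|\le Ce_k$. If $k$ and $k+1$ lie in the same block, then

$$
|\Phi^G_{\Delta t}x_k-\Phi_{\Delta t}x_k|\le Ce_k+e_{k+1},\qquad \Phi^G_{\Delta t}x_k-\Phi_{\Delta t}x_k=\Delta t\,X_g(x_k)+O(\Delta t^2\|g\|).
$$

Thus, for $t\in[t_k,t_{k+1}]$ and with $C_0$ independent of $\Delta t$,

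$$
\big(|g|+|X_g|\big)(\Phi_tx_0)\le C_0\frac{e_k+e_{k+1}}{\Delta t}+C_0\Delta t\,\|g\| .
$$

The measure $\mu$ has full support in $\Lambda$, so (3.4) gives $\mu(g^2+|X_g|^2)\ge2c_0\|g\|^2$ on $\mathbb W$ for some $c_0>0$. By the ergodic theorem, with probability tending to one, the time average of $g^2+|X_g|^2$ over $[0,t_K]$ is at least $c_0\|g\|^2$ for all $g\in\mathbb W$. The intervals between blocks make up a fraction $1/L$ of this time. For small $\Delta t$ and large $K$ we conclude that

$$
\|g\|\le CK^{-1/2}\|\hat{\mathbf x}-\mathbf x\|_2\le3C\delta . \tag{3.5}
$$

Hence every feasible candidate is local if $\delta_0$ is small.

*Step 2: timing.* Split $\mathbb W=\mathbb W_0\oplus\mathbb W_1$ and $g=g_0+g_1$. By (F4), $g_1\mapsto\|\dot a_{g_1}\|_*$ is a norm on $\mathbb W_1$, and $|S_t\dot a_{g_0}|\le C\|g\|$. Set $f_g=a_g-\dot a_{g_0}$. Then

$$
\|f_g-\dot a_{g_1}\|_\alpha\le C\|g\|^2,\qquad \mathcal D(f_g)\le\mathcal D(a_g)+C\sqrt K\|g\| .
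$$

We combine (3.2), (3.3) and (3.5), and absorb the term $CL^{-1/4}\|g_1\|$. This gives

$$
\|g_1\|\le C\Big(\frac{\|\hat{\mathbf x}-\mathbf x\|_2+\sqrt B}{\sqrt{KL}}+\|g\|^2\Big). \tag{3.6}
$$

*Step 3: conclusion.* Lemma 3.2 with $\mathbf x^*=\mathbf x$ gives $\|\hat{\mathbf x}-\mathbf x\|_2\le C\log K$. Since $L\asymp K/\log K$, the bounds on $\|g\|$ and $\|g_1\|$ follow from (3.5) and (3.6). The relative error of a period is the average of $f_g$ over the orbit, which is at most $C(\|g_1\|+\|g\|^2)$.

Steps 1 and 2 use only $|\xi_k|\le\delta$. If $\mathbb W_0=\{0\}$, then (3.5) lets us absorb $\|g\|^2$ in (3.6). The bound $\|\hat{\mathbf x}-\mathbf x\|_2\le3\delta\sqrt K$ then proves the last assertion. ∎

In the Anosov case, let $P_G$ denote the law of the data when the Hamiltonian is $G$ and $x_0\sim\mu_G$.

**Theorem 3.5.** *Consider the Anosov case with regular noise. Assume (3.4) and $H\in\mathbb W$, and let $\mathcal H$ be a small neighborhood of $H$ in $\mathbb W$. There is $c>0$ such that every sequence of estimators $\widehat H$ satisfies*

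$$
\liminf_{K\to\infty}\ \sup_{G\in\mathcal H}P_G\big\{\|\widehat H-G\|\ge cK^{-1/2}\big\}>0\qquad\text{if }\mathbb W_0\ne\{0\},
$$

$$
\liminf_{K\to\infty}\ \sup_{G\in\mathcal H}P_G\big\{\operatorname{dist}(\widehat H-G,\mathbb W_0)\ge cK^{-1}\big\}>0\qquad\text{if }\mathbb W\ne\mathbb W_0+\mathbb RH .
$$

*Proof.* See Appendix B. ∎

#### 3.2.4. Nonparametric error bound

Let $Q$ be a closed, connected, oriented Riemannian manifold of dimension $d\ge2$ with negative sectional curvature. Sobolev norms $\mathbb H^s$ and frequencies are defined through $(1-\Delta_Q)^{1/2}$. On $T^*Q$ consider

$$
H_w(p,q)=\tfrac12\big(w(q)|p|^2-1\big).
$$

This Hamiltonian describes rays in a medium of wave speed $\sqrt w$. Its flow on the zero level is the geodesic flow of the given metric divided by $w$, which is Anosov for $w$ near $1$. Write $P_w=P_{H_w}$ and

$$
\mathcal C=\{w\in C^\infty(Q):\ \|w-1\|_{\mathbb H^s}\le R\}.
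$$

We need one more published fact.

**(F6)** After increasing $r$ if necessary, the following holds uniformly over smooth $w$ in a $C^r$ neighborhood of $1$:

$$
C^{-1}\|v\|_{\mathbb H^{-1/2}}\le\|v\|_*\le C\|v\|_{\mathbb H^{-1/2}},\qquad v\in C^\infty(Q).
$$

Indeed, $\sigma(v)^2+\mu(v)^2$ is the quadratic form of an elliptic pseudodifferential operator of order $-1$ [8]. This operator is injective by [6] and Livšic's theorem, and it depends continuously on the metric [9].

**Theorem 3.6.** *Fix $\Delta t>0$. There is $s_0=s_0(Q)$ such that the following holds for every $s\ge s_0$ and all sufficiently small $R,\delta>0$.*

*(a) Let $\nu=K^{1/(s+d+1/2)}$, and let $\mathcal H$ consist of the $H_w$ with $w\in\mathcal C$ of frequency at most $\nu$. Then the solution $H_{\widetilde w}$ of (3.1) satisfies, for some $C$,*

$$
\sup_{w\in\mathcal C}P_w\Big\{\|\widetilde w-w\|_{L^2}>CK^{-\frac{s}{s+d+1/2}}\log^{3/2}K\Big\}\longrightarrow0 .
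$$

*(b) For regular noise, there is $c>0$ such that every sequence of estimators $\widehat w$ satisfies*

$$
\liminf_{K\to\infty}\ \sup_{w\in\mathcal C}P_w\Big\{\|\widehat w-w\|_{L^2}\ge cK^{-\frac{s}{s+d+1/2}}\Big\}>0 .
$$

*Proof.* Part (b) is proved in Appendix B. Set $r'=r+d$ and $s_0=8r'+7d+4$. By Weyl's law, $N\asymp\nu^d$, and so $L\asymp\nu^{s+1/2}/\log K$.

For $g=H_{w+v}-H_w$, Sobolev embedding gives $\|g\|\le C\|v\|_{\mathbb H^{r'}}$. Hence all feasible candidates are local when $R$ is small. By the first variation of length, $\dot a_g$ and $-v/(2w)$ have the same integrals on closed orbits. By (F4) and (F6),

$$
\big\|\dot a_g+v/(2w)\big\|_*=0,\qquad \|\dot a_g\|_*\asymp\|v\|_{\mathbb H^{-1/2}} . \tag{3.7}
$$

*Step 1: a comparison candidate.* Let $w+v^*$ be the projection of $w$ onto frequencies at most $\nu$, and let $g^*$ be the corresponding perturbation. Then

$$
\|g^*\|\le C\nu^{r'-s},\qquad \|v^*\|_{\mathbb H^{-1/2}}\le C\nu^{-s-1/2}.
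$$

The marginal of $\mu$ on $Q$ has density proportional to $w^{-d/2}$. Therefore

$$
|\mu(\dot a_{g^*})|\le C\|v^*\|_{\mathbb H^{-s}}\|w^{-1-d/2}\|_{\mathbb H^s}\le C\nu^{-2s}.
$$

Let $M_b=\|g^*\|+\max_{t\le t_L}|S_ta_{g^*}(x_{bL})|$. By (2.1), (2.3) and $s\ge s_0$,

$$
\mathbb EM_b^2\le C\big(L\nu^{-2s-1}+\nu^{2r'-2s}+L^2\nu^{4r'-4s}\big)\le CL\nu^{-2s-1}.
$$

With probability at least $1-C/\log K$, we thus have $\sum_bM_b^2\le K\nu^{-2s-1}\log K$. This bound tends to zero.

Let $\mathbf x^*$ be generated by $H_{w+v^*}$ and $z_b=h_{g^*}x_{bL}$. By (2.1), $|x_k^*-x_k|\le CM_b$. For large $K$, Lemma 3.2 applies and gives

$$
\frac{\|\hat{\mathbf x}-\mathbf x\|_2+\sqrt B}{\sqrt{KL}}\le C\Big(\nu^{-s-1/2}+\frac BK\Big)\sqrt{\log K}\le C\varepsilon_K,\qquad \varepsilon_K:=\nu^{-s-1/2}\log^{3/2}K .
$$

*Step 2: inversion.* Let $v=\widetilde w-w$ and $Y=\|v\|_{\mathbb H^{-1/2}}$. Apply Lemma 3.3 with $f_g=a_g$, and use (2.1), (3.2) and (3.7). We obtain

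$$
Y\le C\big(\varepsilon_K+L^{-1/4}\|v\|_{\mathbb H^{r'}}+\|v\|_{\mathbb H^{r'}}^2\big).
$$

By interpolation, $\|v\|^2_{\mathbb H^{r'}}\le Y\|v\|_{\mathbb H^{2r'+1/2}}\le2RY$. So the last term can be absorbed when $R$ is small. Splitting $v$ at frequency $\nu$ gives

$$
\|v\|_{\mathbb H^{r'}}\le\nu^{r'+1/2}\big(Y+2R\nu^{-s-1/2}\big),
$$

and $L^{-1/4}\nu^{r'+1/2}\to0$. Hence $Y\le C\varepsilon_K$, and

$$
\|v\|_{L^2}\le\nu^{1/2}Y+2R\nu^{-s}\le C\nu^{-s}\log^{3/2}K .
$$

All constants are uniform over $w\in\mathcal C$. ∎

## 4. Examples

**Example 1: Polynomial Hamiltonians.** Let $\mathcal M=\mathbb R^4$, and let $H$ be a polynomial of degree $n$ that is irreducible over $\mathbb C$. Let $\mathbb W$ be the polynomials of degree at most $n$, as in [24]. A transverse homoclinic orbit to a hyperbolic closed orbit in $\{H=0\}$ produces a basic set $\Lambda$.

Condition (3.4) holds for every basic set. Indeed, $\Lambda$ contains a nonsingular point of its Zariski closure. At that point $\Lambda$ accumulates along the flow, stable and unstable directions, so the closure is the whole hypersurface $\{H=0\}$. Any $g\in\mathbb W$ vanishing on $\Lambda$ is therefore a constant multiple of $H$, and $dg=0$ forces $g=0$.

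Theorem 3.4 thus applies to Gibbs-typical trajectories in $\Lambda$. Here $\mathbb W_0$ contains the perturbations induced by affine canonical changes of variables. Note that $\Lambda$ may have zero Liouville measure.

**Example 2: Finitely many wave speed parameters.** In Section 3.2.4, take $H=H_1$ and

$$
\mathbb W=\mathbb RH_1+\{v|p|^2:v\in V\},
$$

where $V\neq\{0\}$ is a finite-dimensional space of smooth functions with mean zero. Condition (3.4) is immediate. For $g=\kappa H_1+\frac12v|p|^2$, the functions $\dot a_g$ and $-\kappa-v/2$ have the same integrals on closed orbits. By (F6), $\mathbb W_0=\{0\}$. Under the hypotheses of Theorems 3.4 and 3.5, the optimal rate for the full parameter vector is $K^{-1}$, up to logarithms.

## 5. Conclusion

Along a uniformly hyperbolic trajectory, an error in the Hamiltonian accumulates as a timing error, while measurement noise does not accumulate. Least squares over long blocks exploits this. It attains the rate $K^{-1}$ for the periods in finite-dimensional models, and the minimax rate $K^{-s/(s+d+1/2)}$ for an unknown wave speed, both up to logarithms.

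The proofs do not cover Gaussian noise or nonuniformly hyperbolic chaotic regions. The threshold $s_0$ is not explicit. We have also not studied the cost of solving the nonconvex problem (3.1).

## Appendix A. Proof of Lemma 3.3

*Step 1: anti-concentration.* We claim that for every $p>0$ there is $\kappa>0$ such that

$$
0<\|f\|_\alpha\le\kappa\ell^{1/4}\|f\|_*\quad\Longrightarrow\quad\mu\big\{|S_\ell f|\le\kappa\sqrt\ell\,\|f\|_*\big\}\le p. \tag{A.1}
$$

Otherwise there is a sequence of counterexamples with $\kappa\to0$ and $\|f\|_*=1$. In the Anosov case we allow $H$ to vary along the sequence as well, which makes $\kappa$ locally uniform. Since $\|f\|_*\le C\|f\|_\alpha$, we have $\ell\to\infty$ and $\|f\|_\alpha=o(\ell^{1/4})$.

If $|\mu(f)|\ge\frac12$ along a subsequence, then (2.3) and Chebyshev's inequality show that the probability in (A.1) tends to zero. So we may assume $\frac12\le\sigma(f)\le1$.

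Let $n_0=\lfloor\ell/\bar\tau\rfloor$. Decay of correlations for the roof gives $n(\ell)/n_0\to1$ in probability. By (F4) and Doob's inequality,

$$
S_\ell f-\ell\mu(f)=\sum_{i<n_0}\zeta\circ\mathsf T^i+o_P(\sqrt\ell).
$$

The summands are uniformly $o(\sqrt\ell)$. By decay of correlations, $n_0^{-1}\sum_{i<n_0}\zeta^2\circ\mathsf T^i$ has variance at most $C\|f\|_\alpha^4/\ell\to0$. We apply the central limit theorem for martingale arrays [11, Theorem 3.2] in reversed order. It shows that the sum, divided by $\sigma(f)\sqrt\ell$, is asymptotically standard normal under $\bar\mu$.

The sum therefore gives vanishing mass to intervals of length $o(\sqrt\ell)$, wherever they are centered. The marginal of $\mu$ on the shift has bounded density with respect to $\bar\mu$, so the same holds under $\mu$. This contradiction proves (A.1).

*Step 2: a product bound.* Fix $\epsilon=\epsilon_0/2$ and $t>0$. For $E\subset\Lambda$, let $E^+$ be its $\epsilon$-neighborhood in the metric $d_t$. We claim that

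$$
\mu\{x:\ \Phi_{bt}x\in E_b\ \text{ for all }b<B\}\le C_1^B\prod_{b<B}\mu(E_b^+), \tag{A.2}
$$

with $C_1$ independent of $t$ and $B$.

Choose maximal $\epsilon$-separated subsets $Z_b\subset E_b$ for $d_t$. The balls of radius $\epsilon/2$ about the points of $Z_b$ are disjoint. By (F3),

$$
\sum_{z\in Z_b}e^{-S_t\psi(z)}\le C\mu(E_b^+).
$$

To each $x$ in the set in (A.2), assign points $z_b\in Z_b$ with $d_t(\Phi_{bt}x,z_b)<\epsilon$. All points with the same assignment lie in one $d_{Bt}$-ball of radius $2\epsilon$. By (F3) and (2.2), this ball has measure at most $C^B\prod_be^{-S_t\psi(z_b)}$. Summing over assignments proves (A.2).

*Step 3: a fixed function.* Choose $p$ with $2C_1\sqrt{2p}\le e^{-1}$, and take $\kappa$ from Step 1. Let $j_0=\lfloor L/2\rfloor$ and $\ell=t_{j_0}$. Suppose that $f$ satisfies the hypothesis of (A.1).

Let $E$ be the set of $x$ such that

$$
|S_\ell f(\Phi_{t_j}x)|\le\tfrac12\kappa\sqrt\ell\,\|f\|_*
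$$

for at least half of the indices $j<j_0$. Form $E^+$ with $t=t_L$. By (2.2), for large $L$ the points of $E^+$ have the same property without the factor $\frac12$. Invariance of $\mu$, (A.1) and Markov's inequality give $\mu(E^+)\le2p$.

By (A.2), the probability that at least half of the points $x_{bL}$ lie in $E$ is at most

$$
2^BC_1^B(2p)^{B/2}\le e^{-B}.
$$

Outside this event, pairing the index $j$ with $j+j_0$ in each block gives

$$
\mathcal D(f)^2\ge\frac12\sum_{b<B}\sum_{j<j_0}|S_\ell f(x_{bL+j})|^2\ge cKL\,\|f\|_*^2 .
$$

If the hypothesis of (A.1) fails, then $\|f\|_*\le CL^{-1/4}\|f\|_\alpha$. In both cases (3.3) holds for this $f$, without the term $K^{-2}$, with probability at least $1-e^{-B}$.

*Step 4: uniformity.* The set of $g$ has a $K^{-3}$-net with at most $K^{4N}$ points. Step 3 fails at some net point with probability at most $K^{4N}e^{-B}\le K^{-4}$. Since $\mathcal D(f)\le CL\sqrt K\|f\|_\alpha$, passing to a nearest net point changes each term of (3.3) by at most $CK^{-2}$. ∎

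## Appendix B. Proofs of the Lower Bounds

The map $h_g$ need not carry $\mu$ to $\mu_G$, and the two laws can be mutually singular. We first show that this does not matter over the observation window. Let $\bar P_G$ be the law of the data when the Hamiltonian is $G$ and the initial state is $\Phi^G_u(h_gx)$. Here $x\sim\mu$, and $u$ is independent and uniform on $[-1,1]$. Note that $\bar P_H=P_H$.

**Lemma B.1.** *Consider the Anosov case with regular noise. Let $G=H+g$ depend on $K$, with $\|g\|\le K^{-1/2}$ and $\sqrt K\sigma(a_g)+K|\mu(a_g)|\to0$. If events $\mathcal A_K$ satisfy $\liminf\bar P_G(\mathcal A_K)>0$, then $\liminf P_G(\mathcal A_K)>0$. The same holds along subsequences.*

*Proof.* Let $T=t_K$. Let $F(z)$ be the probability of $\mathcal A_K$ for the initial state $\Phi^G_uz$, averaged over $u\in[-1,1]$. Then

$$
P_G(\mathcal A_K)=\mu_G(F),\qquad \bar P_G(\mathcal A_K)=\mu(F\circ h_g).
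$$

Suppose that the $G$-orbits of $z$ and $z'$ stay within $\epsilon\le\epsilon_0$ of each other on $[0,T]$. By (F2), after a time shift of size at most $C\epsilon$, their sampled sequences differ by at most $C\epsilon$ in $\|\cdot\|_2$. Inequality (2.4) and the averaging over $u$ give $|F(z)-F(z')|\le C\epsilon$.

Assume $\bar P_G(\mathcal A_K)\ge4\eta$, and fix a small $\epsilon$ with $C\epsilon\le\eta$. By (2.3) and (F5), $\max_{t\le T}|S_ta_g|\to0$ in probability, and $\mu(|S_Tb_g|^2)\le C$. Hence, for a constant $M$ and large $K$, the set

$$
E=\Big\{F\circ h_g\ge2\eta,\quad \max_{t\le T}|S_ta_g|\le\epsilon^2,\quad |S_Tb_g|\le M\Big\}
$$

has measure at least $\eta$. Let $Z\subset E$ be maximal $\epsilon$-separated for $d_T$. By (F3),

$$
\sum_{z\in Z}e^{-S_T\psi_H(z)}\ge\eta/C_\epsilon .
$$

By (2.1), the points $h_gz$ are $\epsilon/2$-separated in the corresponding metric of $\Phi^G$. The balls of radius $\epsilon/4$ about them are disjoint, and $F\ge\eta$ on each. For $z\in Z$, a change of time variable gives

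$$
\int_0^T\psi_G(\Phi^G_th_gz)\,dt=S_T\psi_H(z)+S_Tb_g(z)+O(\epsilon^2).
$$

By (F3) for $G$, the union of these balls has $\mu_G$-measure bounded below independently of $K$. So is $\mu_G(F)$. ∎

**Proof of Theorem 3.5.** Fix a small $\theta>0$. For the first bound take

$$
g=\theta K^{-1/2}g'+\kappa H,\qquad 0\ne g'\in\mathbb W_0 .
$$

For the second take

$$
g=\theta K^{-1}g'+\kappa H,\qquad g'\in\mathbb W\setminus(\mathbb W_0+\mathbb RH).
$$

Multiplying $H$ by $1+\kappa$ divides all periods by $1+\kappa$. Hence $\mu(\dot a_H)=-1$ and $\sigma(\dot a_H)=0$. By (2.1) and the intermediate value theorem, we can choose $|\kappa|\le C\theta/K$ so that $\mu(a_g)=0$. In both cases $\|g\|\le C\theta K^{-1/2}$ and $\sigma(a_g)\le C\theta/K$.

By (2.1) and (2.3),

$$
\mathbb E\sum_{k<K}\big|\Phi^G_{t_k+u}(h_gx)-\Phi_{t_k+u}x\big|^2\le CK\big(\|g\|^2+K\sigma(a_g)^2\big)\le C\theta^2 .
$$

So (2.4) gives $\mathrm{TV}(\bar P_G,P_H)\le\frac12$ for small $\theta$.

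For small $c$, no estimate is within the stated tolerance of both $H$ and $G$. Its failure probabilities under $P_H$ and $\bar P_G$ therefore sum to at least $\frac12$. By Lemma B.1, its failure probabilities under $P_H$ and $P_G$ cannot both tend to zero along any subsequence. ∎

**Proof of Theorem 3.6(b).** We use Assouad's argument in a basis that depends on the trajectory.

Take $H=H_1$. Let $V$ be the span of the Laplace eigenfunctions with frequency in $(\nu,2\nu]$, and let $n=\dim V\asymp\nu^d$. Draw $v$ uniformly from the $L^2$ sphere of radius $\varrho=\theta\nu^{-s}$ in $V$, independently of $(x,u)$. For small $\theta$, we have $1+v\in\mathcal C$.

Let $G=H_{1+v}=H+g$. Since $s\ge s_0$, we have $\|g\|\le C\nu^{r'-s}\le CK^{-7/8}$. Also $\mu(v)=0$, so $|\mu(a_g)|\le CK^{-7/4}$. Lemma B.1 therefore applies to any sequence of such $v$.

*Step 1: linearization.* By (F1), $\Phi^G_{t_k+u}(h_gx)=h_g(\Phi_{t'}x)$, where $t'+S_{t'}a_g(x)=t_k+u$. By (2.1), (3.7) and (F4),

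$$
t'=t_k+u+\tfrac12S_{t_k}v(x)+O(\|g\|+K\|g\|^2).
$$

The remainder is $O(K^{-3/4})$. Define the quadratic form $q_x(v)=\sum_{k<K}|S_{t_k}v(x)|^2$. By (2.4), given $(x,u)$, the data laws for two points $v,v'$ of the sphere satisfy

$$
\mathrm{TV}\le C\,q_x(v-v')^{1/2}+CK^{-1/4}. \tag{B.1}
$$

*Step 2: many weak directions.* Divide $[0,t_K]$ into $\lfloor n/2\rfloor$ equal intervals. Define $q_x'$ like $q_x$, but start each integral at the left end of the interval containing $t_k$. By (2.3) and (F6), every unit vector $v\in V$ satisfies

$$
\mathbb E\,q_x'(v)\le CK\Big(\frac{K}{n\nu}+\nu^{2d+2}\Big)\le\frac{CK^2}{n\nu}.
$$

Thus $\operatorname{tr}q_x'\le CK^2/\nu$ on a set of $x$ of measure at least $\frac12$. Fix such an $x$.

Consider the functions in $V$ whose integral along the orbit vanishes on each of these intervals. They form a subspace of dimension at least $n/2$, on which $q_x=q'_x$. By the trace bound, there are at least $n/4$ orthonormal vectors $e_i\in V$ with

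$$
q_x(e_i)\le CK^2/(n\nu).
$$

*Step 3: reflections.* Condition on $(x,u)$ and let $v_i=\langle v,e_i\rangle$. For large $n$, the event $\varrho/\sqrt n\le|v_i|\le2\varrho/\sqrt n$ has probability at least $\frac14$. The reflection $v\mapsto v-2v_ie_i$ preserves this event and the law of $v$. On the event, (B.1) bounds the distance between the two data laws by

$$
C\frac{\varrho K}{n\sqrt\nu}+o(1)\le C\theta+o(1)\le\tfrac12 .
$$

Given the event, the estimate $\widehat v_i=\langle\widehat w-1,e_i\rangle$ therefore misses the sign of $v_i$ with probability at least $\frac14$.

It follows that the fraction of indices with $|\widehat v_i-v_i|\ge\varrho/\sqrt n$ has expectation at least $\frac1{16}$. With probability at least $\frac1{32}$, this fraction is at least $\frac1{32}$. In that case $\|\widehat w-1-v\|_{L^2}^2\ge\varrho^2/128$.

Averaging over $x$, $u$ and $v$, we find for each large $K$ a deterministic $v$ with

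$$
\bar P_{H_{1+v}}\big\{\|\widehat w-1-v\|_{L^2}\ge\varrho/12\big\}\ge\tfrac1{64}.
$$

Since $\varrho=\theta K^{-s/(s+d+1/2)}$, Lemma B.1 completes the proof. ∎
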